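\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Online Bootstrap Inference on the Minimum Selected by Nonconvex Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals built on nonconvex stochastic gradient descent (SGD) are valid conditionally on the local minimum that the run happens to reach. They do not say how likely that minimum was. We show that the unconditional law of the outcome can be estimated in one pass, from barely more observations than a single run consumes.

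Each of our bootstrap replicates reads every block of the stream in its own random order and omits a small fraction of it. For bounded gradient noise with a density, we prove that, given the data, the replicates reproduce the law of a run on fresh data. The bound is uniform in the horizon, the initial point, the monotone stepsize schedule and the event considered. Thus the outcome is decided by the order of the observations and is nearly independent of the sample as a set. At stepsize $\gamma$, blocks of length $O(1/\gamma)$ suffice when the stationary points are nondegenerate, and this order is optimal. In dimension $d$, blocks of length $O(1/\gamma^{d+1})$ suffice with no assumption on the stationary points.

The multiplier bootstrap does not have this property. Its selection frequencies can be asymptotically uniform on $(0,1)$, and all of its replicates can leave the basin in which the original run stays.
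\end{abstract}

\section{Introduction}
\label{sec:intro}

Mixture models, regression with concave penalties and neural networks all lead to objective functions $F(\theta)=\EE f(\theta;y)$ with several local minima. When observations arrive in a stream, the usual way to minimize $F$ is the stochastic gradient descent (SGD) of \cite{rm51},
\begin{equation}
\theta_n=\theta_{n-1}-\gamma_n\nabla f(\theta_{n-1};y_n).
\label{eq:sgd}
\end{equation}
The output is uncertain in two ways. It fluctuates around a local minimum, and the minimum itself is random. The second effect is of order one whenever it is present. An independent study that repeats the same protocol may report a different fitted model, and one would like to know how probable this is.

In convex problems only the first effect exists, and it is well understood. The averaged iterate is asymptotically normal \citep{pj92}, and its covariance can be estimated online \citep{chen20}. \cite{fang18} introduced the online multiplier bootstrap, whose accuracy has since been quantified by \cite{she25} and, for linear recursions, by \cite{but26}.

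\cite{zkl23} extended the multiplier bootstrap to objectives with several minima. Their results are conditional on the limit of the run, and their algorithms discard the replicates that end far from it. This suggests a question. Do the discarded replicates estimate the probabilities with which SGD selects the other minima? If not, can these probabilities be estimated at all from one stream?

If the selection is over after $o(N)$ of the $N$ steps, one can restart SGD on disjoint pieces of the stream. In general, however, transitions between basins occur throughout the run, and a shorter run has a different law. We must then estimate the law of a function of $N$ observations from about $N$ observations. For a black-box algorithm this is impossible \citep{lb24}. We show that it is possible for SGD. Our contributions are the following.

\begin{itemize}
\item We introduce a one-pass shuffle bootstrap which uses about $(1+\eta)N$ observations for $N$ steps, with $\eta>0$ arbitrarily small. Let $S$ be any function of the iterates at the ends of the blocks, and let $S^*$ be its bootstrap version. We prove that
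$$
\EE\big(\EE_*S^*-\EE S\big)^2\le \epsilon^2\Var S
$$
once the blocks are long enough (Theorem \ref{thm:main}). The required length does not depend on the horizon, the initial point or $S$. It is of order $1/\gamma$ if the stationary points are nondegenerate, and at most of order $1/\gamma^{d+1}$ for every landscape. The first order is optimal, and so is the second when $d=1$ (Theorem \ref{thm:lower}).

\item A fixed number of replicates therefore behave like independent runs on fresh data. This gives confidence intervals for the selection probabilities (Corollary \ref{cor:freq}). It also follows that asymptotically linear estimators need no post-selection correction when the same data were used by SGD to choose the minimum (Corollary \ref{cor:select}).

\item No multiplier distribution with mean and variance one estimates the selection probabilities consistently. For light-tailed multipliers, there are even problems in which the filter of \cite{zkl23} retains no replicate, with probability tending to one (Theorem \ref{thm:mult}).
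\end{itemize}

To our knowledge, Theorem \ref{thm:main} is the first consistency result for the unconditional law of nonconvex SGD at the horizon of the available data. \cite{yu21} prove a central limit theorem for ergodic averages at a fixed stepsize. \cite{aimm24} describe the long-run distribution over the minima through large deviations, up to exponential order and in terms of the unknown noise law. Parallel runs \citep{zhu24} divide the observations among the runs, and subsampling \citep{pr94} requires subsamples of vanishing relative size. \cite{shamir16} compares SGD with and without replacement through convex risk bounds. Experiments with neural networks suggest that reordering a training set and redrawing it produce comparable variability \citep{jiang22}. Theorem \ref{thm:main} proves a statement of this kind for one pass in fixed dimension.

The proof never computes a transition probability. It rests on the fact that SGD remembers too little to track a sample mean. This idea comes from the coin problem in complexity theory \citep{bv10,bgw20,bgz21}.

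\subsection{Notations and Global Assumptions}

We write $\EE_*$ and $\PP_*$ for expectation and probability given the data. The Euclidean norm is $|\cdot|$, the $L^2$ norm is $\|\cdot\|$, and the $L^p$ norm is $\|\cdot\|_p$. Standard deviation is denoted by $\sd$, and $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the problem, that is, on $f$, $\Theta$, $\bar\gamma$ and the law of the data. Throughout the paper:
\begin{itemize}
\item The observations are i.i.d.\ with values in a standard Borel space, and $\EE\nabla f(\theta;y)=\nabla F(\theta)$ on the parameter space $\Theta\subset\RR^d$.
\item The initial point $\theta_0\in\Theta$ and the stepsizes $\gamma_n\in(0,\bar\gamma]$ are deterministic, where $\bar\gamma\le1$. Both may depend on the horizon.
\end{itemize}

\subsection{Outline of the Paper}
Section \ref{sec:prelim} recalls the multiplier bootstrap and defines the shuffle bootstrap. Section \ref{sec:main} contains the main theorem and the lower bounds. Section \ref{sec:ci} treats confidence intervals and the failure of multipliers. Examples are given in Section \ref{sec:ex}, and Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

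\section{Preliminaries and Background}
\label{sec:prelim}

A replicate of the multiplier bootstrap follows
\begin{equation}
\theta^*_n=\theta^*_{n-1}-\gamma_nw_n\nabla f(\theta^*_{n-1};y_n),\qquad\theta_0^*=\theta_0,
\label{eq:mult}
\end{equation}
where the $w_n$ are i.i.d., independent of the data, with mean and variance one. For $\gamma_n=Cn^{-\alpha}$ with $1/2<\alpha<1$, \cite{zkl23} show that the replicates sharing the limit of the run reproduce the error of its average. In practice they keep the replicates with $|\theta_N^*-\theta_N|\le r_0$ for a small $r_0$.

Two features of (\ref{eq:mult}) matter for selection. A replicate meets each observation at the same step as the run, so the two are pushed to the same side of a saddle point more often than independent runs would be. Moreover $\EE w_n^2=2$, so a replicate crosses barriers more easily than the run. Algorithm \ref{algo} removes both features by randomizing the order instead of the weights.

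\begin{algorithm}
\caption{Online Shuffle Bootstrap}
\label{algo}
\hspace*{\algorithmicindent}\textbf{Input:} $\theta_0$, stepsizes $\{\gamma_n\}$, checkpoints $0=N_0<N_1<N_2<\cdots$, surplus $\eta\in(0,1]$, number of replicates $B$
\begin{algorithmic}[1]
\State $\theta_0^{(b)}=\theta_0$ for $b=1,\ldots,B$
\For{$k=1,2,\ldots$}
\State Put $\ell_k=N_k-N_{k-1}$ and store the next $\lceil(1+\eta)\ell_k\rceil$ observations in a buffer
\For{$b=1,\ldots,B$}
\State Draw $\ell_k$ observations from the buffer, uniformly without replacement
\State Use them, in the order drawn, for steps $N_{k-1}+1,\ldots,N_k$ of (\ref{eq:sgd}) applied to $\theta^{(b)}$
\EndFor
\State Empty the buffer
\EndFor
\end{algorithmic}
\hspace*{\algorithmicindent}\textbf{Output:} $(\theta^{(b)}_{N_1},\theta^{(b)}_{N_2},\ldots)$ for $b=1,\ldots,B$
\end{algorithm}

The draws are independent over $k$ and $b$, and the number of checkpoints may be finite or infinite. We call the steps $N_{k-1}+1,\ldots,N_k$ the $k$-th \emph{block}. A \emph{path statistic} is a random variable
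$$
S=\varphi(\theta_{N_1},\theta_{N_2},\ldots)
$$
with $\varphi$ measurable, and $S^*$ denotes the same function of one replicate. Examples are the indicator that the last iterate lies in a given basin, the final loss, the first checkpoint outside the initial basin, and any function of the limit of the run when that limit exists.

A sample drawn without replacement from i.i.d.\ observations is again i.i.d. Hence a replicate has exactly the unconditional law of a run, and $\EE_*S^*$ is unbiased for $\EE S$. The issue is its variance. With one block, $\EE_*S^*$ is a U-statistic whose degree is almost the sample size. The general bound of \cite{hoeff48} is $\Var(\EE_*S^*)\le\Var(S)/(1+\eta)$, and a sum of the observations attains it up to rounding. For small $\eta$ this bound is of no use.

\section{Shuffle-Based Estimator of the Unconditional Law}
\label{sec:main}

We first state the conditions, then the main bound, and finally the lower bounds.

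\subsection{Conditions and Setups}

\begin{enumerate}[leftmargin=1.3cm]
\item[(C1)] $\Theta$ is compact and convex, and $\theta-\gamma\nabla f(\theta;y)\in\Theta$ for all $\theta\in\Theta$, all $y$ and all $\gamma\le\bar\gamma$. There is a constant $L$ such that, for all $y$ and $\theta,\theta'\in\Theta$,
$$
|\nabla f(\theta;y)|\le L,\qquad|\nabla f(\theta;y)-\nabla f(\theta';y)|\le L|\theta-\theta'|.
$$
\item[(C2)] For each $\theta\in\Theta$, $\nabla f(\theta;y)$ has a Lebesgue density $q_\theta$, and $\theta\mapsto q_\theta$ is continuous in $L^1(\RR^d)$.
\end{enumerate}

\noindent{\bf Remark:} \textit{Boundedness prevents a single rare observation from deciding the outcome. The density prevents the digits of an iterate from recording the whole sample. Under (C1), condition (C2) holds as soon as the gradient contains an independent additive perturbation with a density, however small.}

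\medskip
The last condition is indexed by $\kappa\in\{0\}\cup[1,d]$, which plays the role of the dimension of the set of stationary points.

\begin{enumerate}[leftmargin=1.3cm]
\item[(C3$_\kappa$)] If $\kappa=0$: $\nabla^2F$ is Lipschitz on $\Theta$ and nonsingular at every stationary point. If $\kappa\ge1$: there is a constant $C$ such that, for all $r\in(0,1]$, the set $\{\theta\in\Theta:|\nabla F(\theta)|\le r\}$ can be covered by $Cr^{-\kappa}$ balls of radius $r$.
\end{enumerate}

\noindent{\bf Remark:} \textit{Condition (C3$_d$) always holds, because $\Theta$ is bounded. For $\kappa\ge1$, condition (C3$_\kappa$) holds if $F$ is smooth, its stationary points form finitely many compact manifolds of dimension at most $\kappa$, and the Hessian is nonsingular in the normal directions. Nothing is assumed about the heights of the barriers or the convergence of the run.}

\subsection{Bound on the Bootstrap Error}

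\begin{theorem}
\label{thm:main}
Suppose that (C1), (C2) and (C3$_\kappa$) hold. For every $\epsilon\in(0,1)$ there is a constant $T_\epsilon$, depending only on $\epsilon$ and the problem, with the following property. If the stepsizes are monotone within each block and
\begin{equation}
\ell_k\Big(\min_{N_{k-1}<n\le N_k}\gamma_n\Big)^{1+\kappa}\ge\frac{T_\epsilon}{\eta^2}\qquad\text{for all }k,
\label{eq:block}
\end{equation}
then for every $\theta_0\in\Theta$ and every square-integrable path statistic $S$,
$$
\EE\big(\EE_*S^*-\EE S\big)^2\le\epsilon^2\Var S.
$$
In particular, (C1) and (C2) alone give this conclusion with the exponent $d+1$ in (\ref{eq:block}).
\end{theorem}

\noindent{\bf Remark:} \textit{With one block, the theorem bounds by $\epsilon$ the maximal correlation between $\theta_N$ and the unordered sample of size $\lceil(1+\eta)N\rceil$ whose first $N$ elements drive the run. For nonincreasing stepsizes with $N\gamma_N^{1+\kappa}\to\infty$, we may let $\epsilon$ and $\eta$ tend to zero slowly. Then $N+o(N)$ observations suffice to estimate the probability of any event $\{\theta_N\in A_N\}$.}

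\textit{Let $\kappa=0$ and fix $\epsilon$ and $\eta$. For $\gamma_n=Cn^{-\alpha}$ with any $\alpha\in(0,1)$, the buffer at time $n$ need only hold $O(n^\alpha)$ observations. For a constant stepsize of order $1/\log N$, at which barriers can be crossed at any time during the run, it need only hold $O(\log N)$ observations.}

\medskip
The main intermediate result says that an iterate carries almost no information about a normalized sum of the observations. By a \emph{$\gamma$-run} we mean the recursion (\ref{eq:sgd}), started at any point of $\Theta$, with any stepsizes in $[\gamma,2\gamma]\cap(0,\bar\gamma]$.

\begin{proposition}
\label{prop:forget}
Suppose that (C1), (C2) and (C3$_\kappa$) hold, and let $\delta\in(0,1)$. There are a constant $C_\delta$ and integers $m(\gamma)$, $0<\gamma\le\bar\gamma$, with $\delta^{-2}\le m(\gamma)\le C_\delta\gamma^{-1-\kappa}$, such that every $\gamma$-run of length $m=m(\gamma)$ satisfies
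$$
\Big|\EE\Big[u(\theta_m)\frac1{\sqrt m}\sum_{n=1}^mh(y_n)\Big]\Big|\le\delta
$$
for all measurable $u,h$ with $|u|\le1$, $|h|\le1$ and $\EE h(y)=0$.
\end{proposition}

The proof of Theorem \ref{thm:main} goes as follows. We cut each block into windows of length $m(\gamma)$ and expand the statistic in its Hoeffding decomposition. Terms of high order are damped by the omitted observations, as in the theory of noise sensitivity \citep{bks99}. Terms of low order with two indices in one window are spread out by the shuffle. The other terms are linear in their last window, and Proposition \ref{prop:forget} makes their symmetrization small. All of these bounds are relative to the variance. They therefore apply to transitions of arbitrarily small probability, and they add up over any number of blocks without loss. This is why, for $\kappa=0$, a central limit theorem on a bounded time interval is enough to handle exponentially long runs.

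\subsection{Lower Bounds}

For the lower bounds we take
\begin{equation}
d=1,\qquad\nabla f(\theta;y)=F'(\theta)+y,\qquad\theta_0=0,\qquad\gamma_n\equiv\gamma,
\label{eq:model}
\end{equation}
where $\gamma$ depends on $N$. Let $P$ be the uniform law on $[-1,1]$, and let $Q_N$ have density $(1+y/\sqrt N)/2$ on $[-1,1]$. Write $\pi_N=\PP(\theta_N>0)$, which depends on the law of the data.

\begin{theorem}
\label{thm:lower}
In each of the following cases there is a smooth $F$, satisfying (C1), (C2) and (C3$_\kappa$), for which no estimator $\hat\pi_N$ based on $O(N)$ observations has $\hat\pi_N-\pi_N\to0$ in probability under both $P$ and $Q_N$:
\begin{enumerate}[label=(\alph*)]
\item $\kappa=0$ and $N\gamma\to T\in(0,\infty)$;
\item $\kappa=1$ and $N\gamma^2\to0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} \textit{Samples of size $O(N)$ from $Q_N$ are contiguous to those from $P$. Since the shuffle estimator is bounded and is unbiased under every law, its consistency under $P$ implies its consistency under $Q_N$. So the exponent $1+\kappa$ cannot be lowered for $\kappa=0$ or $\kappa=1$, even by an offline method.}

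\section{Bootstrap Confidence Interval}
\label{sec:ci}

Let $\Lambda$ be a path statistic with values in $\{1,\ldots,J\}$, such as the index of the selected minimum. Put $\pi_j=\PP(\Lambda=j)$. Let $\Lambda^{(b)}$ be the label of the $b$-th replicate in Algorithm \ref{algo}, and let $\hat\pi_j$ be the proportion of replicates with label $j$.

\begin{corollary}
\label{cor:freq}
Under the conditions of Theorem \ref{thm:main}, including (\ref{eq:block}),
$$
\EE\sum_{j=1}^J(\hat\pi_j-\pi_j)^2\le\epsilon^2+\frac1B.
$$
The law of $(\Lambda^{(1)},\ldots,\Lambda^{(B)})$ is within $B\epsilon\sqrt J/2$, in total variation, of the law of the labels of $B$ runs on independent streams. For each $j$, an exact binomial confidence interval of level $1-q$, computed from $B\hat\pi_j$, covers $\pi_j$ with probability at least $1-q-B\epsilon/2$.
\end{corollary}

The next result concerns inference within the selected basin. It involves only the original run and needs no surplus observations.

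\begin{corollary}
\label{cor:select}
Suppose that (C1), (C2) and (C3$_\kappa$) hold, and that the stepsizes are nonincreasing with $N\gamma_N^{1+\kappa}\to\infty$. Let $E_N=\{\theta_N\in A_N\}$ satisfy $\liminf\PP(E_N)>0$. Suppose that an estimator $\hat\beta_N$ of a scalar $\beta$ satisfies, on $E_N$,
$$
\sqrt N(\hat\beta_N-\beta)=\frac1{\sqrt N}\sum_{n=1}^N\psi(y_n)+o_p(1),\qquad\EE\psi(y)=0,\quad\EE\psi(y)^2<\infty.
$$
Then, conditionally on $E_N$, $\sqrt N(\hat\beta_N-\beta)$ converges in law to $N(0,\EE\psi(y)^2)$.
\end{corollary}

We now return to the replicates that \cite{zkl23} discard.

\begin{theorem}
\label{thm:mult}
Consider the model (\ref{eq:model}) with $y\sim P$, and let $\theta^*$ follow the multiplier recursion (\ref{eq:mult}). In both parts below, $F$ is smooth, has two local minima and satisfies (C1), (C2) and (C3$_0$).
\begin{enumerate}[label=(\alph*)]
\item There is an $F$ such that, for every multiplier law and $\gamma=N^{-\alpha}$ with $1/2<\alpha<1$, we have $\PP(\theta_N>0)=1/2$, while $\PP_*(\theta_N^*>0)$ converges in law to the uniform distribution on $(0,1)$.
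\item If $\EE e^{t|w|}<\infty$ for some $t>0$, there are an $F$ and a constant $b>0$ such that, for $\gamma=4b/\log N$,
$$
\PP(\theta_N<1)\to1,\qquad\PP(\theta_N^*<2)=O(1/N).
$$
Hence, with probability tending to one, none of $B=o(N)$ replicates satisfies $|\theta_N^*-\theta_N|\le1$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} \textit{Part (a) is a dynamical form of the problem of regions of \cite{et98}. Part (b) reflects the dependence of exit times on the noise level \citep{fw12}. The stepsizes here depend on the horizon, so neither part contradicts the theorems of \cite{zkl23}, in which the schedule is fixed. Algorithm \ref{algo} is consistent in both examples, provided that $\gamma\min_k\ell_k\to\infty$ and $B\to\infty$.}

\section{Examples}
\label{sec:ex}

In both examples we add to the gradient an independent, bounded, centered perturbation $\xi$ with a density, and we regard it as part of the observation. Then $q_\theta$ is a mixture of translates of that density. Condition (C2) follows from (C1) and the continuity of translation in $L^1$.

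\subsection{Example 1: Mixture Models and Concave Regularization}

Suppose that $\nabla f(\theta;y)=\lambda\theta+g(\theta;y)+\xi$, where $\lambda>0$, $|g+\xi|\le G$, and $g$ is Lipschitz in $\theta$ uniformly in $y$. The ball of radius $G/\lambda$ is invariant for $\gamma\le1/\lambda$, so (C1) holds. The stochastic EM update for the symmetric mixture in \cite{zkl23} has this form, with $\lambda=1$ and $g(\theta;y)=-y\tanh(y^T\theta)$ at unit variance, provided that the observations are bounded. So does their logistic regression with the penalty $\sum_j\theta(j)^2/(1+\theta(j)^2)$, if the covariates are bounded and a ridge term is added. Theorem \ref{thm:main} applies with $\kappa=d$ for every such data law, and with $\kappa=0$ when the stationary points are nondegenerate.

\subsection{Example 2: Neural Networks with Weight Decay}

Consider a feedforward network with bounded inputs and weight decay $\lambda>0$. Suppose that the activation and its first two derivatives are bounded, and that the loss has uniformly bounded first and second derivatives in the network output. The gradient of the loss with respect to layer $l$, with $\xi$ included, is bounded by a number $G_l$ that depends only on bounds for the later layers. Choose the radii $G_l/\lambda$ from the last layer backwards. The product of the corresponding balls is invariant for $\gamma\le1/\lambda$, and (C1) holds on it. Thus Theorem \ref{thm:main} applies with $\kappa=d$, although the stationary points may be degenerate and not isolated.

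\section{Discussion}
\label{sec:disc}

The two sources of uncertainty in nonconvex SGD call for different kinds of resampling. Random weights reproduce the error around a given minimum. Random order reproduces the choice of the minimum, and it does so at essentially the sample size of one run.

Our results have several limitations. The constant $T_\epsilon$ is not explicit, the dimension is fixed, and we report no numerical experiments. The noise is bounded, which excludes exactly Gaussian data. We do not know whether the surplus $\eta$ can be removed, whether the exponent $1+\kappa$ is optimal for $\kappa>1$, or whether the same guarantee can be obtained without a buffer.

\newpage
\appendix
\noindent\textbf{\Large Appendix}

\section{Results Supporting Theorem \ref{thm:main}}

For a bounded function $u$ of the last iterate of a run, $u_n(x)$ denotes its expectation when the run is started from $x$ at time $n$. Then $u_n(\theta_n)$ is a martingale. We use the Hoeffding decomposition \citep{hoeff48,es81}: a square-integrable function $X$ of independent variables $y_1,\ldots,y_p$ is an orthogonal sum $X=\sum_{A\subset\{1,\ldots,p\}}X_A$, with $\EE[X\mid y_n,n\in I]=\sum_{A\subset I}X_A$ for every index set $I$. Lemmas \ref{lem:window} and \ref{lem:smooth} are proved in Section \ref{sec:related}, and Lemmas \ref{lem:sym}--\ref{lem:coin} in Section \ref{sec:aux}.

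\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $m(\gamma)\le C_0\gamma^{-1-\kappa}$ be the window lengths given by Lemma \ref{lem:window} for the accuracy $\epsilon/2$. Put
$$
T_\epsilon=16C_0/\epsilon^2,\qquad\rho=2C_0\eta^2/T_\epsilon=\epsilon^2\eta^2/8.
$$

\noindent\textit{Part 1. One block.} Consider a block of $\ell$ steps satisfying (\ref{eq:block}), started at a fixed point, with buffer $y_1,\ldots,y_p$, where $p=\lceil(1+\eta)\ell\rceil$. Run SGD on $y_1,\ldots,y_\ell$ in this order. Let $u$ be bounded and $X=u(\theta_\ell)-\EE u(\theta_\ell)$. Let $\Pi$ be the average over all permutations of the buffer, which is an orthogonal projection in $L^2$. We claim that
\begin{equation}
\|\Pi X\|\le\epsilon\|X\|.
\label{eq:one}
\end{equation}

Let $\gamma_\circ$ be the smallest stepsize in the block. By monotonicity, each set $\{n:2^j\gamma_\circ\le\gamma_n<2^{j+1}\gamma_\circ\}$, $j\ge0$, is an interval. Cut each nonempty one into consecutive windows of length $m(2^j\gamma_\circ)$, leaving fewer than $m(2^j\gamma_\circ)$ indices uncovered. The total number of uncovered indices and the length of any window are both at most
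$$
\sum_{j\ge0}C_0(2^j\gamma_\circ)^{-1-\kappa}\le2C_0\gamma_\circ^{-1-\kappa}\le\rho\ell.
$$
Denote the windows by $W_i=(a_i,b_i]$, in increasing order. Call a nonempty set $A\subset\{1,\ldots,\ell\}$ \emph{good} if its largest element lies in a window that contains no other element of $A$. Otherwise call it \emph{bad}. Split the Hoeffding decomposition accordingly as $X=X_{good}+X_{bad}$.

A bad set contains an uncovered index or two indices from one window. By a union bound, the proportion of bad sets among the $j$-element subsets of $\{1,\ldots,\ell\}$ is at most $j\rho+\binom j2\rho\le j^2\rho$. Also $\binom\ell j/\binom pj\le(1+\eta)^{-j}$, and $\max_jj^2(1+\eta)^{-j}\le2/\eta^2$ for $\eta\le1$. Lemma \ref{lem:sym} gives
\begin{equation}
\|\Pi X_{bad}\|\le\frac{\sqrt{2\rho}}\eta\|X_{bad}\|\le\frac\epsilon2\|X\|.
\label{eq:bad}
\end{equation}

Next, $X_{good}=\sum_iX^{(i)}$, where
$$
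X^{(i)}=\sum_{n\in W_i}\big(\EE[X\mid y_1,\ldots,y_{a_i},y_n]-\EE[X\mid y_1,\ldots,y_{a_i}]\big).
$$
Condition on $y_1,\ldots,y_{a_i}$. By the Markov property, $X^{(i)}=\sum_{n\in W_i}\phi_n(y_n)$. Here the $\phi_n$ are the functions of Lemma \ref{lem:window} for the run over $W_i$ that starts at $\theta_{a_i}$ and has terminal function $u_{b_i}$. The average of $X^{(i)}$ over the permutations of $W_i$ is
$$
\tilde X^{(i)}=\frac1{|W_i|}\sum_{n'\in W_i}\Big(\sum_{n\in W_i}\phi_n\Big)(y_{n'}).
$$
It has conditional mean zero. By Lemma \ref{lem:window}, its conditional second moment is
$$
\frac1{|W_i|}\Big\|\sum_{n\in W_i}\phi_n\Big\|^2\le\frac{\epsilon^2}4\Var\big(u_{b_i}(\theta_{b_i})\mid\theta_{a_i}\big).
$$
The variable $\tilde X^{(i)}$ depends only on $y_1,\ldots,y_{b_i}$, so the $\tilde X^{(i)}$ are orthogonal. Since $\Pi X^{(i)}=\Pi\tilde X^{(i)}$,
$$
\|\Pi X_{good}\|^2\le\sum_i\|\tilde X^{(i)}\|^2\le\frac{\epsilon^2}4\sum_i\|u_{b_i}(\theta_{b_i})-u_{a_i}(\theta_{a_i})\|^2\le\frac{\epsilon^2}4\|X\|^2.
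$$
Together with (\ref{eq:bad}), this proves (\ref{eq:one}).

\medskip
\noindent\textit{Part 2. Any number of blocks.} Suppose first that $\varphi$ is bounded and depends on the first $K$ checkpoints. Realize the run by using the first $\ell_k$ observations of the $k$-th buffer in their given order. Let $\mathcal G_k$ be generated by the first $k$ buffers, and let $\Pi_k$ average over the permutations of the $k$-th buffer. The $\Pi_k$ are commuting orthogonal projections, and $\EE_*S^*=\Pi_1\cdots\Pi_KS$.

Put $D_k=\EE[S\mid\mathcal G_k]-\EE[S\mid\mathcal G_{k-1}]$. Given $\mathcal G_{k-1}$, the variable $\EE[S\mid\mathcal G_k]$ is a bounded function of $\theta_{N_k}$. Thus (\ref{eq:one}) gives $\|\Pi_kD_k\|\le\epsilon\|D_k\|$. The variables $\Pi_kD_k$ are still martingale differences for $(\mathcal G_k)$. Hence
$$
\|\EE_*S^*-\EE S\|^2=\Big\|\Pi_1\cdots\Pi_K\sum_k\Pi_kD_k\Big\|^2\le\sum_k\|\Pi_kD_k\|^2\le\epsilon^2\Var S.
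$$
Bounded functions of finitely many checkpoints are dense in $L^2$. Since a replicate has the law of a run, both sides of this inequality are continuous in $S\in L^2$. The general case follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:forget}}

\begin{proof}
Write $Z=m^{-1/2}\sum_{n\le m}h(y_n)$ and $s=\lceil1/\gamma\rceil+1$, so that $1\le s\gamma\le3$.

\medskip
\noindent\textit{Part 1. The case $\kappa\ge1$.} Take $m=Ks$, where $K\ge1/\gamma$ is chosen below. Put $X_i=\theta_{is}$, $M_i=u_{is}(X_i)$, $D_i=M_i-M_{i-1}$ and
$$
\zeta_i=s^{-1/2}\sum_{(i-1)s<n\le is}h(y_n).
$$
Then $\EE[u(\theta_m)\zeta_i]=\EE[D_i\zeta_i]$, $\EE\zeta_i^4\le3$ and $\sum_i\EE D_i^2\le1$. We have $|\zeta_i|\le A+\zeta_i^2/A$ with $A=3\sqrt3/\delta$, so the Cauchy--Schwarz inequality gives
\begin{equation}
|\EE[u(\theta_m)Z]|\le\frac A{\sqrt K}\sum_{i=1}^K\EE|D_i|+\frac\delta3.
\label{eq:tv}
\end{equation}
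Fix $\tau\in(0,1/2]$ with $7A\sqrt\tau\le\delta/3$.

We show that the $X_i$ are mostly near stationary points. By (C1),
$$
\EE F(\theta_n)\le\EE F(\theta_{n-1})-\gamma\EE|\nabla F(\theta_{n-1})|^2+C\gamma^2.
$$
So the numbers $G_i=\gamma\sum_{is\le n<(i+1)s}\EE|\nabla F(\theta_n)|^2$ satisfy $\sum_{i<K}G_i\le C(1+K\gamma)$. For $is\le n<(i+1)s$, splitting the increments into drift and noise gives $\EE|\theta_n-X_i|^2\le C(G_i+\gamma)$. Now average the inequality $|\nabla F(X_i)|^2\le2|\nabla F(\theta_n)|^2+2L^2|\theta_n-X_i|^2$ over these $n$, and sum over $i$. Since $K\gamma\ge1$, we obtain
$$
\sum_{i<K}\EE|\nabla F(X_i)|^2\le C_1K\gamma,
$$
where $C_1$ depends only on the problem. With $\mathcal C=\{\theta\in\Theta:|\nabla F(\theta)|^2\le C_1\gamma/\tau\}$, Markov's inequality yields $\sum_{i<K}\PP(X_i\notin\mathcal C)\le\tau K$.

Let $c_\tau$ be as in Lemma \ref{lem:smooth}. We can partition $\mathcal C$ into $J\le C_2\gamma^{-\kappa/2}$ Borel sets of diameter at most $c_\tau\sqrt\gamma$, where $C_2$ depends on $\tau$. Indeed, if $r=\sqrt{C_1\gamma/\tau}\le1$, we split each ball given by (C3$_\kappa$) into a bounded number of pieces. If $r>1$, then $\gamma$ is bounded below, and a bounded number of pieces cover $\Theta$. Lemma \ref{lem:smooth}(b) now shows that Lemma \ref{lem:coin} applies to the chain $(X_i)$. With (\ref{eq:tv}) it gives
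$$
|\EE[u(\theta_m)Z]|\le A(2J)^{1/3}K^{-1/6}+\frac{2\delta}3.
$$
This is at most $\delta$ for $K=\lceil C_3\gamma^{-\kappa}\rceil$, if $C_3\ge\delta^{-2}$ is large enough. As $\kappa\ge1$, this choice satisfies $K\ge1/\gamma$, and $m=Ks$ has the required size.

\medskip
\noindent\textit{Part 2. The case $\kappa=0$.} It is enough to treat $\gamma\le\gamma_0$ for some $\gamma_0=\gamma_0(\delta)$. For larger $\gamma$, Part 1 with $\kappa=d$ gives $m(\gamma)\le C_\delta\gamma_0^{-d}\gamma^{-1}$.

Fix $T\ge\delta^{-2}$, and put $m'=\lceil T/\gamma\rceil$ and $m=m'+s$. Below, $c$ and $C$ do not depend on $T$. The symbol $o(1)$ refers to $\gamma\to0$ with $T$ fixed, uniformly in the $\gamma$-run, $u$ and $h$. With $Z'=m^{-1/2}\sum_{n\le m'}h(y_n)$,
\begin{equation}
|\EE[u(\theta_m)Z]-\EE[u_{m'}(\theta_{m'})Z']|\le\sqrt{s/m}\le\sqrt{3/T}.
\label{eq:last}
\end{equation}

Let $x_0=\theta_0$ and $x_n=x_{n-1}-\gamma_n\nabla F(x_{n-1})$. These points lie in $\Theta$ by (C1) and convexity. Put $H_n=\nabla^2F(x_{n-1})$ and $e_n=\nabla f(x_{n-1};y_n)-\nabla F(x_{n-1})$, and define
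$$
\Xi_0=0,\qquad\Xi_n=(I-\gamma_nH_n)\Xi_{n-1}-\gamma_ne_n.
$$
We have $\EE|\theta_n-x_n|^2\le(1+2L\gamma)^2\EE|\theta_{n-1}-x_{n-1}|^2+C\gamma^2$, and so $\EE|\theta_n-x_n|^2\le C_T\gamma$ for $n\le m'$. The difference $\theta_n-x_n-\Xi_n$ obeys the same linear recursion as $\Xi_n$, with two forcing terms in place of $-\gamma_ne_n$. One is bounded by $C\gamma|\theta_{n-1}-x_{n-1}|^2$. The other is a martingale difference bounded by $C\gamma|\theta_{n-1}-x_{n-1}|$. Therefore
\begin{equation}
\EE|\theta_{m'}-x_{m'}-\Xi_{m'}|\le C_T\gamma.
\label{eq:lin}
\end{equation}

Define $\bar u(z)$ as the value of $u_{m'}$ at the Euclidean projection of $x_{m'}+\sqrt\gamma z$ onto $\Theta$. By Lemma \ref{lem:smooth}(b), all such functions $\bar u$ are bounded by one and share a modulus of continuity. So (\ref{eq:lin}) gives
$$
\EE[u_{m'}(\theta_{m'})Z']=\EE[\bar u(\Xi_{m'}/\sqrt\gamma)Z']+o(1).
$$
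The vector $(\Xi_{m'}/\sqrt\gamma,Z')$ is a sum of $m'$ independent centered vectors, each bounded by $C_T\sqrt\gamma$. Let $(\Gamma,\Gamma_0)$ be a centered Gaussian vector with the same covariance. Then
\begin{equation}
\EE[u_{m'}(\theta_{m'})Z']=\EE[\bar u(\Gamma)\Gamma_0]+o(1).
\label{eq:gauss}
\end{equation}
To see the uniformity, take any sequence of instances with $\gamma\to0$. Along a subsequence the covariances converge, and $\bar u$ converges locally uniformly by the Arzel\`a--Ascoli theorem. Along it, (\ref{eq:gauss}) follows from Lindeberg's theorem and the bounds $\|Z'\|=\|\Gamma_0\|\le1$.

Gaussian conditional expectations are linear, so
$$
|\EE[\bar u(\Gamma)\Gamma_0]|\le\|\EE[\Gamma_0\mid\Gamma]\|=\sup_{v\ne0}\frac{\Cov(v^T\Xi_{m'},Z')}{\sd(v^T\Xi_{m'})}.
$$
For $v\ne0$, put $v_{m'}=v$ and $v_{n-1}=(I-\gamma_nH_n)v_n$. Then $v^T\Xi_{m'}=-\sum_n\gamma_nv_n^Te_n$. The covariance of $\nabla f(\theta;y)$ is positive definite by (C2) and continuous in $\theta$ by (C1). It is thus bounded below on $\Theta$, and
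\begin{equation}
\frac{\Cov(v^T\Xi_{m'},Z')}{\sd(v^T\Xi_{m'})}\le\frac{C\sum_{n=1}^{m'}|v_n|}{\big(m\sum_{n=1}^{m'}|v_n|^2\big)^{1/2}}.
\label{eq:ratio}
\end{equation}
Let $V=\max_{0\le n\le m'}|v_n|$. We claim that, for small $\gamma$,
\begin{equation}
\gamma\sum_{n=1}^{m'}|v_n|^2\ge cV^2,\qquad\gamma\sum_{n=1}^{m'}|v_n|\le CV.
\label{eq:adj}
\end{equation}
The first bound holds because $|v_{n-1}|/|v_n|\in[1-2L\gamma,1+2L\gamma]$, so that at least $1/\gamma$ of the $|v_n|$ exceed $cV$.

For the second bound, let $\Psi(x,v)=v^T\nabla^2F(x)v/|v|$. With $H=\nabla^2F(x)$, its derivative in $v$ in the direction $Hv$ is
$$
\frac{2|Hv|^2}{|v|}-\frac{(v^THv)^2}{|v|^3}\ge\frac{|Hv|^2}{|v|}\ge\sigma(x)^2|v|,
$$
where $\sigma(x)$ is the smallest singular value of $H$. The function $\Psi$ is homogeneous of degree one in $v$, and is Lipschitz in $x$ with constant $C|v|$. Taylor's formula gives
$$
\Psi(x_n,v_n)-\Psi(x_{n-1},v_{n-1})\ge\gamma_n\big(\sigma(x_{n-1})^2-C|\nabla F(x_{n-1})|-C\gamma\big)|v_n|.
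$$
By (C3$_0$) and compactness, $\sigma$ is bounded away from zero where $|\nabla F|$ is small. For small $\gamma$, the bracket is therefore at least $c-C|\nabla F(x_{n-1})|^2$. Gradient descent with $\gamma_n\le1/L$ satisfies $\sum_n\gamma_n|\nabla F(x_{n-1})|^2\le2(\max_\Theta F-\min_\Theta F)$. Summing over $n$ and using $|\Psi(x_n,v_n)|\le LV$ proves the second bound in (\ref{eq:adj}).

By (\ref{eq:adj}), the ratio (\ref{eq:ratio}) is at most $C(m\gamma)^{-1/2}\le C/\sqrt T$. With (\ref{eq:last}) and (\ref{eq:gauss}), we get $|\EE[u(\theta_m)Z]|\le C/\sqrt T+o(1)$. Choose first $T$ large and then $\gamma_0$ small.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:freq} and \ref{cor:select}}

\begin{proof}[Proof of Corollary \ref{cor:freq}]
Given the data, the labels are i.i.d.\ with probabilities $\pi_j^*=\PP_*(\Lambda^*=j)$. Theorem \ref{thm:main} gives $\EE(\pi_j^*-\pi_j)^2\le\epsilon^2\pi_j(1-\pi_j)$. Adding the conditional variances $\pi_j^*(1-\pi_j^*)/B$ proves the first claim. By convexity and the subadditivity of $\TV$ over products, the distance in the second claim is at most
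$$
\frac B2\sum_j\EE|\pi_j^*-\pi_j|\le\frac{B\epsilon}2\sum_j\sqrt{\pi_j}\le\frac{B\epsilon\sqrt J}2.
$$
For the binary labels $\one\{\Lambda^{(b)}=j\}$, the distance is at most $B\EE|\pi_j^*-\pi_j|\le B\epsilon/2$. This gives the coverage bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:select}]
Fix $\epsilon$ and $\eta$, and adjoin further independent observations. Put
$$
Z_N=N^{-1/2}\sum_{n\le N}\psi(y_n),\qquad Z_N'=N^{-1/2}\sum_{n\le\lceil(1+\eta)N\rceil}\psi(y_n).
$$
For large $N$, (\ref{eq:one}) holds for a single block of length $N$ and $X=\one_{E_N}-\PP(E_N)$. Since $Z_N'$ is symmetric, $|\EE[Xe^{itZ_N'}]|=|\EE[(\Pi X)e^{itZ_N'}]|\le\epsilon$. Moreover $\|Z_N-Z_N'\|^2\le(\eta+1/N)\|\psi\|^2$. As $\epsilon$ and $\eta$ are arbitrary, $\EE[Xe^{itZ_N}]\to0$ for every $t$. Divide by $\PP(E_N)$ and apply the central limit theorem.
\end{proof}

\subsection{Related Lemmas}
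\label{sec:related}

\begin{lemma}
\label{lem:window}
Suppose that (C1), (C2) and (C3$_\kappa$) hold, and let $\epsilon\in(0,1)$. There are integers $m(\gamma)\le C_\epsilon\gamma^{-1-\kappa}$ such that, for every $\gamma$-run of length $m=m(\gamma)$ and every bounded $u$, the functions $\phi_n(y)=\EE[u(\theta_m)\mid y_n=y]-\EE u(\theta_m)$ satisfy
$$
\Big\|\sum_{n=1}^m\phi_n\Big\|\le\epsilon\sqrt m\,\sd\big(u(\theta_m)\big).
$$
\end{lemma}

\begin{proof}
We may assume that $\sd(u(\theta_m))=1$. Let $\tau=\epsilon^2/16$, and take $c_\tau$ from Lemma \ref{lem:smooth}. By (C1) and the Arzel\`a--Ascoli theorem, the sample space has a finite measurable partition such that
$$
\sup_{\theta\in\Theta}|\nabla f(\theta;y)-\nabla f(\theta;y')|\le c_\tau/2
$$
for $y,y'$ in the same cell. Discard the cells of probability zero. Let $Q$ be conditional expectation given the cell. Let $h_1,\ldots,h_R$ be an orthonormal basis of the centered functions that are constant on cells, and let $H$ be a common bound for $|h_1|,\ldots,|h_R|$. These objects do not depend on the run.

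\textit{Within cells.} Let $n<m$, and let $\sigma_n(z)$ be the standard deviation of $u_{n+1}(\theta_{n+1})$ given $\theta_n=z$. Let $y,y'$ be two observations that are conditionally independent given a common cell, and independent of $\theta_{n-1}$. Let $z,z'$ be the points obtained from $\theta_{n-1}$ by taking step $n$ with $y$ and with $y'$. Each has the law of $\theta_n$, and $|z-z'|\le c_\tau\gamma$. Lemmas \ref{lem:smooth}(a) and \ref{lem:mean} give $|u_n(z)-u_n(z')|\le\sqrt{2\tau}(\sigma_n(z)+\sigma_n(z'))$. By Jensen's inequality,
$$
\|\phi_n-Q\phi_n\|^2=\frac12\EE\big(\phi_n(y)-\phi_n(y')\big)^2\le\frac12\EE\big(u_n(z)-u_n(z')\big)^2\le4\tau\,\EE\sigma_n(\theta_n)^2.
$$
Since $\sum_{n<m}\EE\sigma_n(\theta_n)^2\le1$ and $\|\phi_m\|\le1$,
$$
\Big\|(I-Q)\sum_{n=1}^m\phi_n\Big\|\le2\sqrt{\tau m}+1=\frac\epsilon2\sqrt m+1.
$$

\textit{Between cells.} Take $m=m(\gamma)$ from Proposition \ref{prop:forget}, for a $\delta$ to be chosen. Put $Z_r=m^{-1/2}\sum_nh_r(y_n)$ and $U_r=\EE[Z_r\mid\theta_m]$. The proposition, applied to $h_r/H$ and the sign of $U_r$, gives $\|U_r\|_1\le H\delta$. Also $\|U_r\|_4\le\|Z_r\|_4\le3^{1/4}H$. Hence $\|U_r\|\le\|U_r\|_1^{1/3}\|U_r\|_4^{2/3}\le2H\delta^{1/3}$. The inner product of $\sum_n\phi_n$ with $h_r$ equals $\sqrt m\Cov(u(\theta_m),U_r)$. Therefore
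$$
\Big\|Q\sum_{n=1}^m\phi_n\Big\|\le2H\delta^{1/3}\sqrt{Rm}.
$$
Since $1\le\delta\sqrt m$, it suffices to choose $\delta$ with $\delta+2H\delta^{1/3}\sqrt R\le\epsilon/2$.
\end{proof}

\begin{lemma}
\label{lem:smooth}
Suppose that (C1) and (C2) hold, and let $\tau\in(0,1/2]$. There is $c_\tau>0$ with the following properties. Consider two $\gamma$-runs with the same stepsizes, started at $x$ and $x'$.
\begin{enumerate}[label=(\alph*)]
\item If $|x-x'|\le c_\tau\gamma$, their laws after one step are within $\tau$ in total variation.
\item If $|x-x'|\le c_\tau\sqrt\gamma$, their laws after $s=\lceil1/\gamma\rceil+1$ steps are within $\tau$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\theta\mapsto q_\theta$ is uniformly continuous, and its range is compact in $L^1$. Translation is uniformly continuous on compact subsets of $L^1$. So there is $a>0$ such that
\begin{equation}
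\TV\big(q_\theta(\cdot+v),q_{\theta'}\big)\le\tau/2\qquad\text{if }|v|\le a\text{ and }|\theta-\theta'|\le a.
\label{eq:shift}
\end{equation}
Consequently, the one-step laws from two points at distance at most $a\gamma$ are within $\tau/2$. This proves (a) for any $c_\tau\le a$.

For (b) we use the coupling of \cite{min73} in the direction joining the two iterates. Put $R_n=|\theta_n-\theta_n'|$. While $R_{n-1}>a\gamma$, let
$$
v=\frac{a\gamma}{\gamma_n}\frac{\theta_{n-1}-\theta_{n-1}'}{R_{n-1}},\qquad q=q_{\theta_{n-1}}.
$$
By (\ref{eq:shift}), $\min\{q(z),q(z+v)\}$ has mass at least $1/2$. Let $q_0$ be its multiple of mass $1/4$. Put the mass $q_0(z)dz$ on each of the pairs $(z,z+v)$ and $(z+v,z)$. Put the remaining density $q(z)-q_0(z)-q_0(z-v)\ge0$ on the diagonal. This couples $q$ with itself. Using the conditional law of $y$ given $\nabla f(\theta_{n-1};y)$, lift it to a coupling $(y_n,y_n')$ of two observations such that
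$$
\nabla f(\theta_{n-1};y_n')-\nabla f(\theta_{n-1};y_n)=\iota_nv.
$$
Here $\iota_n$ is independent of the past, and equals $-1,0,1$ with probabilities $1/4,1/2,1/4$. Drive the two runs by $y_n$ and $y_n'$. By (C1),
$$
R_n\le(1+2L\gamma)R_{n-1}+a\gamma\iota_n.
$$
As soon as $R_n\le a\gamma$, use a maximal coupling for one step and common observations afterwards. The runs then merge with probability at least $1-\tau/2$.

It remains to bound the probability that $R_n>a\gamma$ for all $n\le s-1$. We may assume that $a\gamma<R_0<a\sqrt\gamma$. Extend $(\iota_n)$ to an i.i.d.\ sequence. On the event in question, the martingale
$$
Y_n=R_0+a\gamma\sum_{i\le n}(1+2L\gamma)^{-i}\iota_i
$$
satisfies $Y_n\ge(1+2L\gamma)^{-n}R_n>0$ for all $n\le s-1$. Let $\nu$ be its exit time from $(0,a\sqrt\gamma)$, capped at $s-1$. Then $Y_\nu+a\gamma\in[0,3a\sqrt\gamma]$ and $\EE(Y_\nu+a\gamma)\le2R_0$. Hence $\PP(Y_\nu\ge a\sqrt\gamma)\le2R_0/(a\sqrt\gamma)$. The first $s-1$ increments have variance at least $ca^2\gamma^2$, so
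$$
ca^2\gamma^2\,\EE\nu\le\EE(Y_\nu+a\gamma)^2\le6a\sqrt\gamma R_0.
$$
Thus $\PP(\nu=s-1)\le\gamma\EE\nu\le CR_0/(a\sqrt\gamma)$. The two probabilities sum to at most $\tau/2$ if $c_\tau<a$ is small enough.
\end{proof}

\section{Results Supporting Theorems \ref{thm:lower} and \ref{thm:mult}}

In all the constructions below, $F'$ is smooth on $\RR$, $|F'|\le2$, $F'=-2$ on $(-\infty,-8]$ and $F'=2$ on $[8,\infty)$. Then (C1) and (C2) hold with $\Theta=[-9,9]$ and $\bar\gamma=1/3$. Multiplier replicates evolve on $\RR$. By the \emph{double well} we mean a fixed $F$ of this kind for which $F'$ is odd, $F'(\theta)=-\theta$ on $[-1,1]$, and $F'$ has exactly one zero in $(1,\infty)$, which is simple.

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Under $P$, the likelihood ratio of $n$ observations from $Q_N$ has second moment $(1+1/(3N))^n$. This is bounded for $n=O(N)$. So an event whose probability tends to zero under $P$ also has probability tending to zero under $Q_N$. We take $F'$ odd, so that $\pi_N=1/2$ under $P$. An estimator that is consistent under $P$ then tends to $1/2$ under $Q_N$ too. It is enough to show that $\pi_N$ has a different limit under $Q_N$. Under that law, $\EE y=1/(3\sqrt N)$ and $\Var y\to1/3$.

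(a) Take the double well. Until the run leaves $[-1,1]$, we have $\theta_n=\sqrt\gamma(1+\gamma)^nS_n$, where $S_n=-\sqrt\gamma\sum_{i\le n}(1+\gamma)^{-i}y_i$. By Kolmogorov's inequality, $\max_{n\le N}|S_n|=O_p(1)$, so the run stays in $[-1,1]$ with probability tending to one. Under $Q_N$, $S_N$ is asymptotically normal with mean $-(1-e^{-T})/(3\sqrt T)$ and variance $(1-e^{-2T})/6$. Hence $\lim\pi_N<1/2$.

(b) Take $F'=0$ on $[-1,1]$. Since $N\gamma^2\to0$, we have $\theta_N=-\gamma\sum_{i\le N}y_i$ with probability tending to one. Under $Q_N$, $N^{-1/2}\sum_{i\le N}y_i$ converges in law to $N(1/3,1/3)$. Again $\lim\pi_N<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mult}}

\begin{proof}
\textit{Part (a).} Take the double well. By symmetry, $\PP(\theta_N>0)=1/2$. Let $\nu$ be the first time at which $|\theta_n^*|>1$, capped at $N$. Put
$$
U_n=\gamma^{-1/2}(1+\gamma)^{-n}\theta_n^*,\qquad S_n=-\sqrt\gamma\sum_{i\le n}(1+\gamma)^{-i}w_iy_i.
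$$
For $n\le\nu$, we have $\theta_n^*=(1+\gamma)\theta_{n-1}^*+\gamma\{(w_n-1)\theta_{n-1}^*-w_ny_n\}$. So $U_{n\wedge\nu}$ is a martingale with second moment at most $C$, and
$$
U_\nu-S_\nu=\frac\gamma{1+\gamma}\sum_{i\le\nu}(w_i-1)U_{i-1}
$$
has second moment at most $CN\gamma^2\to0$. Since $U_\nu=O_p(1)$, and either $|\theta_\nu^*|>1$ or $\nu=N$, we have $\gamma\nu\to\infty$ in probability. Thus $\EE(S_N-S_\nu)^2\le C\EE(1+\gamma)^{-2\nu}\to0$, and $U_\nu=S_N+o_p(1)$. The variable $S_N$ has a nondegenerate normal limit, and $\sqrt\gamma(1+\gamma)^N\to\infty$. With probability tending to one, therefore, $|\theta_\nu^*|>1$ and $\theta_\nu^*$ has the sign of $S_N$.

On $[-1,1]$ the drift points away from zero. A later change of sign thus requires the martingale
$$
\gamma\sum_{i\le n}\big\{w_i(F'(\theta_{i-1}^*)+y_i)-F'(\theta_{i-1}^*)\big\}
$$
to oscillate by at least $1-2\gamma$. By Doob's inequality, this has probability $O(N\gamma^2)$. It follows that $\PP_*(\theta_N^*>0)=\PP_*(S_N>0)+o_p(1)$.

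The conditional variance of $S_N$ is $\gamma\sum_{i\le N}(1+\gamma)^{-2i}y_i^2$, which tends to $1/6$ in probability. The coefficient of each $w_i$ is at most $\sqrt\gamma$ in absolute value. Lindeberg's theorem, applied conditionally, gives $\PP_*(S_N>0)=\Phi(\sqrt6\,\EE_*S_N)+o_p(1)$, where $\Phi$ is the standard normal distribution function. Finally, $\sqrt6\,\EE_*S_N$ converges in law to $N(0,1)$.

\medskip
\textit{Part (b).} Put $K_w(\lambda,p)=\log\EE e^{-\lambda w(p+y)}$, and write $K_1$ for the same function with $w\equiv1$. As $\lambda\to0$, uniformly in $|p|\le2$,
$$
K_1(\lambda,p)=-\lambda p+\frac{\lambda^2}6+O(\lambda^3),\qquad K_w(\lambda,p)=-\lambda p+\lambda^2\Big(\frac13+\frac{p^2}2\Big)+O(\lambda^3).
$$
Fix $b>0$ so small that
\begin{equation}
K_1(5b,p)\le0\ \text{ and }\ K_w(2b,p)\le0\ \text{ for }p\in[b,2],\qquad\min_{|p|\le b}K_w(3.5b,p)>0.
\label{eq:K}
\end{equation}
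Choose $F'$ with simple zeros at $0$, $1$ and $7$ and no other zeros, such that
$$
|F'|\le b\text{ on }[-0.01,1.01],\quad F'=b\text{ on }[0.01,0.99],\quad F'\le-b\text{ on }(-\infty,-0.01]\cup[1.01,6].
$$
Note that $e^{4b/\gamma}=N$.

\textit{Crossings against the drift.} Let $\vartheta$ denote the run, with $\lambda=5b$, or the replicate, with $\lambda=2b$. Suppose that $F'\ge b$ on $[x,x+l]$ and $\vartheta_0\le x$. Put $V_n=e^{\lambda(\vartheta_n-x)/\gamma}$. By (\ref{eq:K}), the conditional mean of $V_n$ is at most $V_{n-1}$ if $\vartheta_{n-1}\in[x,x+l]$. It is at most $C$ if $\vartheta_{n-1}<x$. So $V_n-Cn$ is a supermartingale until $\vartheta$ exceeds $x+l$, and this happens within $N$ steps with probability at most $CNe^{-\lambda l/\gamma}$. Since $y$ is symmetric, the same bound holds for downward crossings of an interval on which $F'\le-b$.

For the run and the interval $[0.01,0.99]$, the bound is $CN^{1-4.9/4}\to0$. This proves the first claim. For the replicate and an interval of length $4$, the bound is $C/N$. Thus, outside an event of probability $O(1/N)$, the replicate stays in $[-5,\infty)$ up to time $N$, and it stays in $[2,\infty)$ once it has exceeded $6$.

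\textit{The replicate exceeds $6$.} Let $\lambda(\cdot)$ be a Lipschitz function with values in $[0.01b,3.5b]$, equal to $3.5b$ on $[-0.01,1.01]$ and to $0.01b$ outside $[-0.02,1.02]$. Then $\int_{-5}^6\lambda\le3.75b$. Moreover $K_w(\lambda(x),F'(x))$ is bounded below by a positive constant on $(-\infty,6]$. This follows from (\ref{eq:K}) on $[-0.01,1.01]$, and from Jensen's inequality elsewhere. Put $V(x)=\exp(\gamma^{-1}\int_0^x\lambda)$. For a large constant $A$, some $c>0$ and all small $\gamma$, we obtain
$$
\EE\big[V(\theta_n^*)\one\{|w_n|\le A\}\mid\theta_{n-1}^*=x\big]\ge e^cV(x),\qquad x\le6.
$$
Let $\nu$ be the first time at which $\theta_n^*>6$. The process $e^{-cn}V(\theta_n^*)\prod_{i\le n}\one\{|w_i|\le A\}$, stopped at $\nu$, is a submartingale bounded by $CV(6)$. For a starting point $x\in[-5,6]$, this gives
$$
N^{-15/16}\le\frac{V(x)}{V(6)}\le C\,\PP_x(\nu\le n)+e^{-cn}.
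$$
With $n=\lceil c^{-1}\log N\rceil$, we get $\PP_x(\nu\le n)\ge c'N^{-15/16}$ for large $N$. By the Markov property, the probability of staying in $[-5,6]$ for $N$ steps is at most $(1-c'N^{-15/16})^{\lfloor N/n\rfloor}=O(1/N)$. Hence $\PP(\theta_N^*<2)=O(1/N)$. A union bound over the replicates proves the last claim.
\end{proof}

\section{Auxiliary Technical Lemmas}
\label{sec:aux}

\begin{lemma}
\label{lem:sym}
Let $y_1,\ldots,y_p$ be i.i.d., and let $\Pi$ be the average over their permutations. Let $\mathcal A$ be a family of index sets that contains, for each $j$, at most a proportion $\beta$ of the $j$-element subsets of $\{1,\ldots,p\}$. If the Hoeffding decomposition of $X$ is supported on $\mathcal A$, then $\|\Pi X\|\le\sqrt\beta\|X\|$.
\end{lemma}

\begin{proof}
The variable $Y=\Pi X$ is symmetric, so $\|Y_A\|$ depends only on $|A|$. Thus $\sum_{A\in\mathcal A}\|Y_A\|^2\le\beta\|Y\|^2$, and
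$$
\|Y\|^2=\EE[XY]=\sum_{A\in\mathcal A}\EE[X_AY_A]\le\sqrt\beta\,\|X\|\,\|Y\|.\qedhere
$$
\end{proof}

\begin{lemma}
\label{lem:mean}
Let $u$ be bounded and $0<\tau\le1/2$. If $\TV(\mu,\mu')\le\tau$, then
$$
|\mu u-\mu'u|\le\sqrt{2\tau}\big(\sd_\mu(u)+\sd_{\mu'}(u)\big).
$$
\end{lemma}

\begin{proof}
There are probability measures $\mu_0,\mu_1,\mu_1'$ with $\mu=(1-\tau)\mu_0+\tau\mu_1$ and $\mu'=(1-\tau)\mu_0+\tau\mu_1'$. The variance under $\mu$ is at least the variance between its two components, which equals $\frac{1-\tau}\tau(\mu u-\mu_0u)^2$. So $|\mu u-\mu_0u|\le\sqrt{2\tau}\sd_\mu(u)$. The same holds for $\mu'$.
\end{proof}

The last lemma is a version of the lower bound for the coin problem, for chains whose state space is only approximately finite. The exponent $1/3$ is the one found for branching programs by \cite{bgz21}.

\begin{lemma}
\label{lem:coin}
Let $X_0,\ldots,X_K$ be a Markov chain with kernels $P_1,\ldots,P_K$, and let $0<\tau\le1/2$. Let $\mathcal C_1,\ldots,\mathcal C_J$ be disjoint measurable sets. Suppose that $\TV(P_i(x,\cdot),P_i(x',\cdot))\le\tau$ for all $i$ whenever $x,x'$ lie in the same $\mathcal C_j$, and that $\sum_{i<K}\PP(X_i\notin\bigcup_j\mathcal C_j)\le\tau K$. Then, for $|u|\le1$, the martingale $M_i=\EE[u(X_K)\mid X_i]$ satisfies
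$$
\sum_{i=1}^K\EE|M_i-M_{i-1}|\le(2JK)^{1/3}+7\sqrt{\tau K}.
$$
\end{lemma}

\begin{proof}
Write $M_i=u_i(X_i)$, where $u_{i-1}=P_iu_i$. Let $a_i(x)$ and $\sigma_i(x)$ be the mean absolute value and the standard deviation of $M_i-M_{i-1}$ given $X_{i-1}=x$. Then $a_i\le\sigma_i$ and $\sum_i\EE\sigma_i(X_{i-1})^2\le1$.

Let $(X',M')$ be an independent copy of $(X,M)$, and put
$$
\lambda_i(x,x')=\EE\big[|M_i-M_i'|\,\big|\,X_{i-1}=x,X_{i-1}'=x'\big]-|u_{i-1}(x)-u_{i-1}(x')|.
$$
By Jensen's inequality, $\lambda_i\ge0$. By telescoping, $\sum_i\EE\lambda_i(X_{i-1},X_{i-1}')\le2$. Applying Jensen's inequality to $M_i'$ alone shows that the conditional expectation above is at least $a_i(x)-|u_{i-1}(x)-u_{i-1}(x')|$. If $x,x'$ lie in the same $\mathcal C_j$, Lemma \ref{lem:mean} therefore gives
\begin{equation}
\lambda_i(x,x')\ge a_i(x)-3\sqrt\tau\big(\sigma_i(x)+\sigma_i(x')\big).
\label{eq:lt}
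\end{equation}

Put $p_{ij}=\PP(X_{i-1}\in\mathcal C_j)$, and ignore the pairs with $p_{ij}=0$. Let $a_{ij}$ and $\sigma_{ij}$ be the means of $a_i(X_{i-1})$ and $\sigma_i(X_{i-1})$ given $X_{i-1}\in\mathcal C_j$, and put $b_{ij}=(a_{ij}-6\sqrt\tau\sigma_{ij})_+$. Integrating (\ref{eq:lt}) over $\mathcal C_j\times\mathcal C_j$ and using $\lambda_i\ge0$, we get $\sum_{i,j}p_{ij}^2b_{ij}\le2$. Also $\sum_{i,j}p_{ij}b_{ij}^2\le\sum_{i,j}p_{ij}\sigma_{ij}^2\le1$. H\"older's inequality with three factors yields
$$
\sum_{i,j}p_{ij}b_{ij}\le\Big(\sum_{i,j}p_{ij}^2b_{ij}\Big)^{1/3}\Big(\sum_{i,j}p_{ij}b_{ij}^2\Big)^{1/3}(JK)^{1/3}\le(2JK)^{1/3}.
$$
By the Cauchy--Schwarz inequality, $\sum_{i,j}p_{ij}\sigma_{ij}\le\sqrt K$. Thus $\sum_{i,j}p_{ij}a_{ij}\le(2JK)^{1/3}+6\sqrt{\tau K}$. The same inequality shows that the steps starting outside $\bigcup_j\mathcal C_j$ contribute at most $\sqrt{\tau K}$.
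\end{proof}

\end{document}
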